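# From Causal Graphs to Computational States: Exact Worst-Case Memory for Polynomial-Size Agents under One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph determines a minimal Markovian state, yet deep reinforcement learning (RL) agents can do better when they also receive variables that this state discards. This raises a question that conditional independence cannot settle: *given a causal graph, what must an agent with bounded computation remember?* We answer it in the worst case over models on the graph, when variables are long bit strings and both mechanisms and agents are polynomial-size circuits. Our upper bounds are unconditional, and the matching lower bounds assume one-way functions.

First, consider any fixed graph, with any number of decisions and hidden variables, and allow long actions. We show that there is a unique least set of variables on which efficient agents lose no value, and we compute it in polynomial time. Second, in the same setting, we determine the memory needed by an arbitrary recurrent representation, up to a factor $1+o(1)$. It is given by a minimum vertex cover, and it can grow linearly in time while the Markovian state is a single variable. Third, for binary actions on a fully observed, time-repeating graph, we find the exact growth rate of the memory needed for small per-step loss. A bounded number of variables suffices if no feedback loop lies between action and reward. Otherwise the agent needs as much memory as it takes to store every past variable that reaches the reward through a loop.

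## 1 Introduction

The Markov property tells an agent what it may forget: some optimal policy ignores everything outside a Markovian state. Xu, Maasch and Gan (2026) showed how to read a minimal such state off a time series causal graph. They then found that Q-networks trained on it often do no better than networks trained on a whole window of frames. Their best results came from adding selected redundant variables to the minimal state, a principle they call *controlled redundancy*. Their criterion identifies the variables that an unbounded agent can remove, and leaves it to training to decide which ones to restore.

There is a simple reason why a redundant variable can matter to a bounded agent. Suppose the environment shows a random string $x$, moves to the state $f(x)$ for a one-way function $f$, and pays for any preimage. The state $f(x)$ is Markovian, but an efficient agent that has forgotten $x$ earns almost nothing. Observations of this kind are known (Section 2). They do not say which variables of a given graph can play the role of $x$. Nor do they say whether a recurrent network could keep a short summary of those variables.

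Both questions become harder with several decisions. Take the graph whose only edges are $X_t\to R_t\leftarrow A_t$ and $A_{t-1}\to X_t$. No directed path leads from $X_1$ to any later step. However, $R_1$ can pay the agent for copying a hash of $X_1$ into its action. The next variable can record that hash, the next reward can pay for copying it again, and a much later reward can ask for the data behind it. Incentives thus create paths that the graph does not show. A lower bound must keep the agent honest along these paths and prevent it from using the environment as storage. An upper bound must account for dependence between earlier and later decision rules in both directions.

**Contributions** We prove three results. All are worst case over polynomial-size models with string-valued variables, and all lower bounds assume one-way functions.

1. *A complete graphical criterion.* For every fixed graph, with long actions allowed, a state is sufficient for efficient agents exactly when it contains the output of a simple closure rule (Theorem 4.1). The graph may have many decisions, many rewards and hidden variables.
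2. *The memory of arbitrary representations.* In the same setting, with $b$-bit variables and actions, $w_tb$ bits of memory suffice after step $t$, and $(w_t-\varepsilon)b$ bits do not. Here $w_t$ is a vertex cover number of the graph (Theorem 4.3). On standard time series graphs, it counts every variable seen so far that is an ancestor of any reward, past or future (Corollary 4.4).
3. *The memory rate for binary actions.* On a fully observed, time-repeating graph, the memory needed for small per-step loss grows by $\rho$ variables per step. The integer $\rho$ is determined by the feedback loops of the graph (Theorem 4.6).

These results concern the policies that an agent can represent, so the lower bounds hold for every training method.

## 2 Related Works

**States and Requisite Observations** For unbounded agents, d-separation identifies observations that a decision can ignore (Shachter, 1998; Lauritzen and Nilsson, 2001). Completeness was proved for one decision by Everitt et al. (2021), and for soluble multi-decision diagrams by van Merwijk, Carey and Everitt (2022). Xu, Maasch and Gan (2026) construct states that are also Markovian. These criteria discard variables that efficient agents can need. Our recursive use of rewards to keep relaying decisions honest follows the idea of the *trees of systems* of van Merwijk et al. Our recursion also passes through earlier decisions, and it uses signatures.

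**Computation and Sufficiency** Montanari (2015) showed that reducing data to sufficient statistics can make estimation intractable. Soltanalian (2026, Proposition 14) uses a one-way permutation to separate two informationally equivalent observations. Liberatore (2004) studies polynomial-size policies for succinct Markov decision processes (MDPs). Ghugare et al. (2026) separate policy classes by running time, and suggest that limited computation may explain the use of non-Markov policies in fully observed tasks. These works give neither a criterion for sequential causal graphs nor the memory that such a graph demands.

**Proofs of Storage** Hashing data and later requesting random blocks is a standard way to certify storage (Merkle, 1989; Juels and Kaliski, 2007; Naor and Rothblum, 2009). We use it as a component. Our contribution is to determine where a causal graph can host such a test, and to prove that the remaining variables can be forgotten.

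## 3 Preliminaries

**Decision Graphs** We extend the full time graphs of Xu, Maasch and Gan (2026) to allow hidden variables and arbitrary action edges.

**Definition 3.1 (Decision graph).** A decision graph $\mathcal G$ is a finite directed acyclic graph with a fixed topological order. Its nodes are *observed variables*, *hidden variables*, *actions* $A_1,\dots,A_T$ (in this order), and *rewards*. Actions have no parents, and rewards have no children. We write $H_t$ for the set of observed variables that precede $A_t$, and set $H_0=\emptyset$.

The agent does not see reward nodes during an episode. An observed reward is represented by an observed variable with a reward child. Dependent noise is represented by hidden variables.

**Definition 3.2 (Efficient model).** In a model on $\mathcal G$, each variable and each action is a bit string of a fixed length, and each reward is a binary fraction in $[0,1]$. Every non-action node $v$ has a Boolean circuit that computes its value from its parents and its own uniform coins $U_v$. Coins are independent across nodes. We write $b$ for the largest length of an observed variable or action.

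Models and agents come in families indexed by $n$. A family is *efficient* if its total circuit size, counting inputs and outputs, is polynomial in $n$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

**Policies, States and Memory** A *policy* $\pi$ has a circuit $\pi_t$ that maps $H_t$ and the earlier actions to $A_t$. Its value $V^\pi$ is the expected sum of all rewards. Randomization adds nothing, because an agent's coins can be fixed to their best values. We use this without further comment.

A *state* is a sequence of sets $S_t\subseteq H_t\cup\{A_1,\dots,A_{t-1}\}$. An *$S$-policy* is a policy in which $\pi_t$ reads only $S_t$. A *recurrent agent* computes

$$(A_t,\mu_t)=\pi_t(\mu_{t-1},\,H_t\setminus H_{t-1}),$$

where $\mu_0$ is empty and $\mu_t$ is a string of fixed length $|\mu_t|$. Everything carried to the next step counts toward $|\mu_t|$. This covers frame stacks, recurrent networks and selection layers of polynomial size and precision.

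**Definition 3.3 (Computationally valid state).** A state $S$ is *computationally valid* for $\mathcal G$ if, for every efficient model on $\mathcal G$ and every efficient policy $\pi$, some efficient $S$-policy has value at least $V^\pi-o(1)$.

**Assumption 3.4 (One-way functions).** There is a polynomial-time function $f$ such that every polynomial-size circuit family finds a preimage of $f(x)$, for uniform $x\in\{0,1\}^n$, with negligible probability.

Removing all hardness assumptions would require a major separation in complexity theory. In a fully observed model, an optimal action can be computed from a Markovian window in polynomial space. Our lower bounds therefore imply $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

## 4 Computational States & Their Memory

Section 4.1 constructs the least computationally valid state. Section 4.2 treats arbitrary recurrent representations, and Section 4.3 treats binary actions. Complete proofs are in Appendices B–E.

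### 4.1 From DAG to Computational State

A node $Q$ is a *source* of an observed variable $X$ if $Q=X$, or if there is a directed path from $Q$ to $X$ on which every node before $X$ is hidden.

> **Algorithm 1 (Link closure)**
>
> 1. Set $\mathcal G^+\gets\mathcal G$.
> 2. Suppose $X\in H_t$, and $A_t$ and some source of $X$ have a common reward descendant in $\mathcal G^+$. Add the edge $X\to A_t$ to $\mathcal G^+$. Repeat until no edge can be added.
> 3. Output, for each $t$, the set $N_t$ of parents of $A_t$ in $\mathcal G^+$.

We call the added edges *links*. The rule is monotone, so the output does not depend on the order in which links are added. The algorithm runs in time polynomial in the size of $\mathcal G$.

**Theorem 4.1 (Graphical criterion for computationally valid states).** Let $\mathcal G$ be any decision graph.

1. For every model and every policy $\pi$, some $N$-policy has value at least $V^\pi$. Its size is $O(T)$ times the combined size of the model and $\pi$.
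2. Suppose Assumption 3.4 holds and $N_t\not\subseteq S_t$ for some $t$. Then there is an efficient model, with long actions, in which an efficient policy is optimal and every efficient $S$-policy loses at least $1-o(1)$ in value.

Hence, under Assumption 3.4, a state $S$ is computationally valid if and only if $N_t\subseteq S_t$ for all $t$.

For the first part, each decision simulates the variables that it does not see, using one shared set of substitute coins. Different decisions may imagine different histories. The closure rule ensures that all decisions affecting the same reward imagine the same one.

For the second part, we show that every link can be made to behave like a causal edge: an efficient agent that fails to copy a prescribed message across it loses a reward. The proof is an induction on the order in which links were added (Lemma C.1).

### 4.2 The Memory of Arbitrary Representations

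A recurrent agent can store any efficient function of its past. For example, it can compute a future action early and discard the inputs. We show that, in the worst case, this is the only saving of order $b$ available to it.

**Definition 4.2 (Memory width).** Fix $t$. An action $A_u$ with $u>t$ is *settled* if $N_u\subseteq H_t$. A *cover at $t$* is a set of variables in $H_t$ and settled actions that contains an endpoint of every link $X\to A_u$ with $X\in H_t$ and $u>t$. The *memory width* $w_t$ is the smallest size of a cover at $t$.

Let $F_t$ be the set of variables in $H_t$ that are linked to an unsettled action $A_u$ with $u>t$. Every cover contains $F_t$. By König's theorem,

$$w_t=|F_t|+\nu_t,\tag{1}$$

where $\nu_t$ is the size of a maximum matching of links between $H_t\setminus F_t$ and the settled actions. So $w_t$ is computable in polynomial time.

**Theorem 4.3 (Exact memory).** Let $\mathcal G$ be any decision graph.

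1. For every efficient model and every efficient policy $\pi$, some efficient recurrent agent has value at least $V^\pi$ and satisfies $|\mu_t|\le w_tb$ for all $t$ simultaneously.
2. Suppose Assumption 3.4 holds and $w_t>0$. Then there is an efficient model, with long actions, in which an efficient policy is optimal and the following holds for every fixed $\varepsilon>0$. Every efficient recurrent agent with $|\mu_t|\le(w_t-\varepsilon)b$ loses at least $1-o(1)$ in value.

The lower bound places no restriction on the encoding, or on the memory at other times, beyond efficiency. We next specialize to time series graphs like those of Xu, Maasch and Gan (2026).

**Corollary 4.4.** Suppose that there are no hidden variables, and that step $t$ consists of variables $\mathbf X_t$, then $A_t$, then a reward $R_t$. Suppose that $A_t$ is a parent of $R_t$ and of every variable in $\mathbf X_{t+1}$, and that each $R_t$ has a parent in $\mathbf X_t$. Then $N_t$ consists of all variables in $H_t$ that are ancestors in $\mathcal G$ of some reward, past or future. Moreover, $w_t=|N_t|\ge t$ for $t<T$.

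With $m$ variables per step and lags at most $W$, such a graph has a Markovian state of at most $m(W+1)$ variables, provided actions act only on the current reward and the next step. Under Assumption 3.4, the worst-case memory of an efficient agent still grows without bound.

### 4.3 Binary Actions and Long Horizons

Q-learning is usually applied to small action sets. One binary action cannot relay a hash, so the answer changes.

A *repeating graph* has $m$ observed variable types, an action type $A$ and a reward type $R$. Its edges between types carry lags in $\{0,\dots,W\}$. Unrolling it for $T$ steps gives a decision graph in which each step lists the variables, then the action, then the reward. Edges of lag zero respect the order within a step. The horizon $T$ may grow polynomially with $n$, and mechanisms may depend on time.

**Definition 4.5 (Memory rate).** A type is *persistent* if, in the graph of types, it has a directed walk to $R$ that meets a directed cycle. Self-loops count as cycles. If $A$ is persistent, let $\rho$ be the number of persistent variable types, which is then at least one. Otherwise let $\rho=0$.

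**Theorem 4.6 (Exact memory rate for binary actions).** Fix a repeating graph, and consider models with binary actions.

1. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and the graph, with the following property. For every efficient model and every efficient policy $\pi$, some efficient recurrent agent has value at least $V^\pi-\varepsilon T$ and satisfies
$$|\mu_t|\le\rho\,t\,(b+1)+Cb\qquad\text{for all }t.$$
2. Suppose Assumption 3.4 holds and $\rho>0$. There are a constant $\gamma>0$, depending only on the graph, and an efficient model with $T=3t$ and $t,b\to\infty$, in which an efficient policy is optimal. For every fixed $\varepsilon>0$, every efficient recurrent agent with $|\mu_t|\le(\rho-\varepsilon)\,t\,b$ loses at least $(\gamma-o(1))T$ in value.

With binary actions, the greedy policy of a polynomial-size Q-network is efficient. So when $\rho>0$, the lower bound applies to every fixed frame stack, and to every recurrent Q-network whose hidden state has $o(tb)$ bits. Table 1 compares the three criteria.

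| Edges besides $X_t\to R_t\leftarrow A_t$ | Markovian state | $N_t$ | $w_t$ for $t<T$ | $\rho$ |
|---|---|---|---|---|
| none | $X_t$ | $X_t$ | $0$ | $0$ |
| $A_{t-1}\to X_t$ | $X_t$ | $X_1,\dots,X_t$ | $t$ | $0$ |
| $X_{t-1}\to X_t$ | $X_t$ | $X_1,\dots,X_t$ | $t$ | $0$ |
| both | $X_t$ | $X_1,\dots,X_t$ | $t$ | $1$ |

*Table 1: Four graphs on which an unbounded agent needs to carry no memory between steps.*

# Appendix

## A Limitations

Our hard models use cryptographic mechanisms on long strings. They show what a graph alone can guarantee. We do not claim that they explain the experiments of Xu, Maasch and Gan (2026), or that typical environments need this much memory.

In the lower bounds of Theorems 4.1 and 4.3, the degree of the polynomial bounding the model size depends on the graph. Theorem 4.6 excludes hidden variables. Its hard model has time-varying mechanisms, and its variables are longer than its horizon. We do not determine the memory rate for binary actions with hidden variables.

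## B Standard Tools

We use three published results.

**Fact B.1 (Lamport, 1979).** Under Assumption 3.4, for every polynomial message length there is a polynomial-time signature scheme in which honest signatures always verify and the following holds. An efficient adversary that sees the verification key, and obtains a signature on one message of its choice, produces a valid signature on a different message with negligible probability.

**Fact B.2 (Naor and Yung, 1989; Rompel, 1990; Bellare and Rogaway, 1997).** Under Assumption 3.4 there is a polynomial $\lambda=\lambda(n)$ with the following property. For every polynomial input length, there is a polynomial-time keyed hash $h_k$ whose keys and outputs have $\lambda$ bits for large $n$. An efficient adversary that chooses $x$, and then receives a uniform key $k$, finds $x'\ne x$ with $h_k(x')=h_k(x)$ with negligible probability.

One polynomial $\lambda$ serves all input lengths because, in tree hashing, the key length grows only logarithmically with the input length.

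**Fact B.3 (Kearns, Mansour and Ng, 2002).** Consider an MDP with two actions, horizon $B$ and rewards in $[0,1]$, given by a simulator. Sparse sampling defines a randomized policy whose value is within $1$ of optimal from every initial state. Its number of simulator calls and arithmetic operations per step depends only on $B$.

The original is stated for discounted MDPs. To obtain this form, put the step number in the state, use discount $1/2$, and rescale the rewards to cancel the discount.

**Digests** Let $\ell\ge n$ be a power of two that is polynomial in $n$, and let $d=\ell^2$. Split a string $D\in\{0,1\}^d$ into $\ell$ blocks $D_1,\dots,D_\ell$ of $\ell$ bits. Take hashes $h,h'$ from Fact B.2, with independent uniform keys $k,k'$. The *list* of $D$ is $y=(h_k(D_1),\dots,h_k(D_\ell))$. Its *digest* is $(k,k',h'_{k'}(y))$, which has $3\lambda$ bits.

An *opening* of block $i$ is a pair $(z,y')$ of $\ell(1+\lambda)$ bits. It is *accepted* if $h_k(z)=y'_i$ and $h'_{k'}(y')$ matches the digest. The honest opening $(D_i,y)$ is always accepted.

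**Lemma B.4 (Binding).** An efficient algorithm that is given a uniform $D$ and its digest outputs an index $i$ and an accepted opening with $z\ne D_i$ with negligible probability.

*Proof.* If $y'\ne y$, the algorithm has found a collision for $h'_{k'}$ with the target $y$, which is independent of $k'$. If $y'=y$, it has found a collision for $h_k$ with the target $D_i$. A reduction can guess $i$ before receiving $k$, losing a factor $\ell$. Both events are negligible by Fact B.2. ∎

The next lemma is a form of the principle that random sampling preserves entropy (Nisan and Zuckerman, 1996). We include a short proof.

**Lemma B.5 (Retrieval).** Let $D$ be a uniform string of $\Delta$ bits, split into $g$ groups. Suppose group $j$ consists of $\ell_j$ blocks of equal length, each with at least $n$ bits. Let $Y$ be a random string of at most $(1-\eta)\Delta$ bits, of fixed length, where $0<\eta<1$. Let $\Omega$ be independent of $(D,Y)$ and contain, for each group, $n$ independent uniform block indices. Then any function of $(Y,\Omega)$ outputs all the indexed blocks correctly with probability

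$$p\le 2g(1-\eta/2)^n+2^{-\eta n/2}.$$

*Proof.* Let $q=\max_j\ell_j$, so that $\Delta\ge nq$. Run the function with the same $Y$ on $q$ independent copies of $\Omega$. By Jensen's inequality, all $q$ runs are correct with probability at least $p^q$.

Consider the event that more than a fraction $\eta/2$ of the blocks of group $j$ are never indexed. A union bound over sets of blocks gives it probability at most $2^q(1-\eta/2)^{nq}$.

Now fix copies of $\Omega$ for which this happens in no group. The indexed blocks then contain at least $(1-\eta/2)\Delta$ bits. For each fixed candidate value of $Y$, the outputs are correct for at most a fraction $2^{-(1-\eta/2)\Delta}$ of the strings $D$. Summing over the candidates gives at most $2^{-\eta\Delta/2}$. Hence

$$p^q\le g\big(2(1-\eta/2)^n\big)^q+\big(2^{-\eta n/2}\big)^q.$$

Taking $q$-th roots, which is subadditive, proves the claim. ∎

## C Technical Details in Section 4.1

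For a reward $R$, let $K_R$ consist of $R$ and its ancestors in the final graph $\mathcal G^+$. Since Algorithm 1 has terminated, whenever $A_t\in K_R$ we have

$$N_t=K_R\cap H_t,\quad\text{and no source of a variable in }H_t\setminus N_t\text{ lies in }K_R.\tag{2}$$

### C.1 Proof of Theorem 4.1, Part 1

Let $U'$ be an independent copy of all the coins $U$, shared by all decisions. Define $\pi'_t$ by simulating the following nodes in topological order.

- Each variable in $N_t$ takes its real, observed value.
- Each source of a variable in $H_t\setminus N_t$ is computed by its mechanism, with coins from $U'$.
- Each action $A_j$ with $j\le t$ is computed by $\pi_j$ from the simulated history.

The output is the simulated $A_t$. This is well defined. Indeed, a parent of a node in the second item is a variable in $H_t$, an earlier action, or a hidden node that is a source of the same variable. The circuit reads only $N_t$, and it uses each circuit of the model and of $\pi$ at most once.

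Fix a reward $R$. Let $\bar U$ equal $U$ on $K_R$ and $U'$ elsewhere. Let $x$ be the run of $\pi'$ with environment coins $U$, and let $\bar x$ be the run of $\pi$ with coins $\bar U$. We claim that $x_v=\bar x_v$ for all $v\in K_R$, and argue by induction along the order.

If $v$ is not an action, its parents lie in $K_R$ and its coins are the same in both runs. Now let $v=A_t$. By (2) and the induction hypothesis, the real values of $N_t$ agree with $\bar x$. Also by (2), every mechanism evaluated in the simulation belongs to a node outside $K_R$, where $U'=\bar U$. The simulation therefore reproduces $\bar x$ at every node that it computes, including $A_t$. This proves the claim.

Since $\bar U$ has the same law as $U$, the reward $R$ has the same expectation under $\pi'$ and $\pi$. The policy $\pi'$ does not depend on $R$. Summing over rewards and then fixing $U'$ completes the proof. ∎

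### C.2 Making Links Behave Like Edges

In the models below, each variable and action is divided into *fields*. Each reward has a list of *checks*. It equals $1$ if all of them pass, and $0$ otherwise.

An *obligation* on a link $X\to A_t$ is a pair consisting of a field $\phi$ of $X$ and a field $\phi'$ of $A_t$ of the same length. It *holds* in an episode if $\phi'=\phi$.

We can *send* a field along a directed path of $\mathcal G^+$ that ends at a reward, as follows. Each interior node of the path receives a new field. A variable fills it by copying from the previous node, which is its parent in $\mathcal G$. An action is entered through a link, and we declare an obligation that it copy from the previous node. If these obligations hold, the reward can read the original value from its parent on the path.

**Lemma C.1 (Enforcement).** Suppose Assumption 3.4 holds. Consider an efficient model of this form, with a bounded number of obligations whose fields have length at most a polynomial $p(n)$. One can append fields and checks, keeping the model efficient, so that the following hold.

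1. Old fields are computed as before. New mechanisms and checks read only obliged fields, new fields and fresh coins. The total length of the new fields is at most a polynomial that depends only on $\mathcal G$, $p$ and the number of obligations.
2. A policy that meets the obligations passes all new checks, by filling each new action field with a copy of a field of an earlier observed variable.
3. For every efficient policy, the probability that all new checks pass while some obligation fails is negligible.

*Proof.* Number the links in the order in which Algorithm 1 added them. Consider an obligation $(\phi,\phi')$ on a link $X\to A_t$. When this link was added, a source $Q$ of $X$ and the action $A_t$ had directed paths to a common reward $R$. These paths use only links with smaller numbers. There are two cases.

- *The source is $X$.* Send $\phi$ from $X$ to $R$, and send $\phi'$ from $A_t$ to $R$. Add to $R$ the check that the two received values are equal.
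- *The source is hidden.* Let $Q$ draw a key pair from Fact B.1. The signing key is copied along the hidden nodes of a path from $Q$ to $X$. The mechanism of $X$ uses it to append a signature $\sigma$ of $\phi$, and does not copy the key. Give $A_t$ a new field $\sigma'$. Send the verification key from $Q$ to $R$, and send $(\phi',\sigma')$ from $A_t$ to $R$. Add to $R$ the check that the received signature is valid for the received message and key.

Sending creates new obligations, which we call the *children* of $(\phi,\phi')$. They lie on links with smaller numbers. Treat them in the same way, with fresh fields and keys.

The depth and branching of this recursion are bounded in terms of $\mathcal G$, and each level increases lengths polynomially. Each new field of a variable is computed from its parents, fresh coins and fields of the same variable that were created earlier. So the result is an efficient model on $\mathcal G$, and item 1 holds. For item 2, the policy meets every new obligation and sets each $\sigma'=\sigma$.

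For item 3, suppose all new checks pass and some obligation fails. Choose a failed obligation whose children all hold. Its check then received the values that were sent. In the first case this gives $\phi'=\phi$, a contradiction. In the second case, $\sigma'$ is a valid signature on $\phi'\ne\phi$ under the true verification key.

The signing key appears only in hidden variables, and it is used only to compute $\sigma$. An adversary with the verification key and one signing query can therefore simulate all observations and actions, and output $(\phi',\sigma')$. By Fact B.1 it succeeds with negligible probability. A union bound over the boundedly many obligations proves item 3. ∎

If $A_u$ has a link, we can also *require* any efficient predicate of $A_u$. Take a path in $\mathcal G^+$ from $A_u$ to a reward. Its second node is a child of $A_u$ in $\mathcal G$, and this node evaluates the predicate. If it is the reward, the predicate becomes a check. Otherwise it sends the one-bit verdict to the reward, which checks that the verdict is true. Only this bit is relayed, however long the action is.

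### C.3 Recall and Audit Tasks

We define two tasks on a link $X\to A_u$. In both, $X$ draws uniform *data* $D_X\in\{0,1\}^d$ and a digest of it, and $A_u$ is obliged to copy the digest.

- **Recall.** The action $A_u$ has an *answer* field of $d$ bits. We require that it hash to the copied digest, under the keys in that digest.
- **Audit.** This task uses a second link $C\to A_u$. The variable $C$ draws a *challenge* of $n$ independent uniform block indices, which $A_u$ is obliged to copy. The action has an answer field of $n$ openings. We require that they be accepted for the copied digest and the copied indices.

Take a bounded number of tasks with distinct data holders, and apply Lemma C.1 to all their obligations, including those that relay verdicts. Call the result a *task model*.

For large $n$, the obliged fields have length at most $3\lambda+n^2$, whichever polynomial $\ell$ is used. So all fields other than data and answers have total length at most a polynomial $p'(n)$ that does not depend on $\ell$. We call these fields *short*. Choose $\ell$ large enough that

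$$p'(n)+n\ell(1+\lambda)=o(d).\tag{3}$$

No mechanism reads the data field of another node.

**Lemma C.2.** In a task model, an efficient policy makes every reward equal to $1$. For every efficient policy, the probability that all rewards equal $1$ while some answer contains a wrong block of data is negligible.

*Proof.* The policy that copies honestly and answers from the observed data passes every check.

Conversely, suppose all rewards equal $1$. By Lemma C.1, except with negligible probability, all obligations hold. The copied digests and challenges are then the true ones, and all required predicates are true. A wrong block in an audit is thus an accepted false opening. A wrong block in a recall gives an accepted false opening when paired with the list of the answer. An efficient algorithm can simulate the episode from $D_X$ and its digest, so Lemma B.4 applies. ∎

### C.4 Proof of Theorem 4.1, Part 2

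Let $X\in N_t\setminus S_t$, and take the task model with a single recall on $X\to A_t$. The only fields that are not short belong to $X$ and $A_t$. So $S_t$ has total length at most $p'(n)$, even if it contains all earlier actions and all other observed variables in $H_t$.

An $S$-policy therefore has at most $2^{p'(n)}$ possible answers. Its answer equals $D_X$ with probability at most $2^{p'(n)-d}$, which is negligible by (3). By Lemma C.2, an efficient $S$-policy loses at least one reward except with negligible probability, while the honest policy loses none. ∎

## D Technical Details in Section 4.2

### D.1 Proof of Theorem 4.3, Part 1

We first choose minimum covers $Z_t$, starting from $Z_0=\emptyset$, such that

$$Z_t\cap H_{t-1}\subseteq Z_{t-1}.\tag{4}$$

Given $Z_{t-1}$, let $O=H_{t-1}\setminus Z_{t-1}$ be the set of omitted variables. Take any minimum cover $Z$ at $t$. Let $\alpha$ be the set of actions $A_u\in Z_{t-1}\setminus Z$ with $u>t$, and let $O'$ be the set of variables in $O$ that are linked to an action in $\alpha$.

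Replacing $\alpha$ by $O'$ in $Z_{t-1}$ gives another cover at $t-1$, so $|\alpha|\le|O'|$. Also $O'\subseteq Z$, because $Z$ covers the links into $\alpha$ and contains no action in $\alpha$. Hence $Z_t=(Z\setminus O)\cup\alpha$ has size at most $|Z|$.

Every link from $O$ to an action after $A_t$ ends in $Z_{t-1}$, and therefore ends in $Z_t$. The other links at $t$ are covered by $Z\setminus O$. The actions in $\alpha$ remain settled. Thus $Z_t$ is a minimum cover at $t$, and it satisfies (4).

Now let $\pi'$ be the $N$-policy from Theorem 4.1. After step $t$, the agent stores the variables in $Z_t$ and the values that $\pi'$ assigns to the actions in $Z_t$. This takes at most $w_tb$ bits.

By (4), the variables to be stored are available at step $t$. Each action $A_u\in Z_t\cup\{A_t\}$ has $N_u\subseteq H_t$. Either its value is already stored, or $N_u\cap H_{t-1}\subseteq Z_{t-1}$ and its value can be computed. So the agent is efficient and plays exactly as $\pi'$ does. ∎

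### D.2 Proof of Theorem 4.3, Part 2

For each $X\in F_t$, choose $u>t$ with $X\in N_u$ and a variable $C\in N_u\setminus H_t$. Place an audit on $X\to A_u$, with the challenge drawn by $C$. Place a recall on each link of a maximum matching in (1). The resulting task model has $w_t$ distinct data holders, all in $H_t$.

Each node has at most one field of $d$ bits, because the recalls form a matching. By (3), $b=(1+o(1))d$.

Fix an efficient recurrent agent with $|\mu_t|\le(w_t-\varepsilon)b$. Let $Y$ consist of $\mu_t$ and the short fields of all nodes up to and including $A_t$. Let $\Omega$ consist of the coins of all later nodes. Then $\Omega$ is independent of the data and $Y$ jointly, and it contains all the challenges.

All answer fields come after $A_t$, and no later mechanism reads a data field. Hence the rest of the episode, including every answer, is a function of $(Y,\Omega)$. Put $\Delta=w_td$ and $\eta=\varepsilon/(2w_t)$. For large $n$,

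$$|Y|\le(w_t-\varepsilon)b+p'(n)\le(1-\eta)\Delta.$$

Apply Lemma B.5 with one group for each data holder, treating recalled data as a single block. All answers are correct with only negligible probability. By Lemma C.2, the agent loses at least one reward except with negligible probability, while an efficient policy loses none. ∎

### D.3 Proof of Corollary 4.4

Both $A_t$ and $A_{t+1}$ are ancestors of $R_{t+1}$. So (2) gives $N_t=N_{t+1}\cap H_t$, and hence $N_t=N_T\cap H_t$ for all $t$. A variable that is an ancestor of $R_j$ lies in $H_j$. By (2) it lies in $N_j$, and therefore in $N_T$.

Conversely, every link starts at a node that is already an ancestor of a reward. So adding links creates no new ancestor of the set of rewards, and $N_t$ is as claimed.

For $u>t$, the set $N_u$ contains a parent of $R_u$ in $\mathbf X_u$. So no later action is settled, and $w_t=|F_t|=|N_t|$ for $t<T$. Each of the first $t$ steps contributes at least one variable to $N_t$. ∎

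## E Technical Details in Section 4.3

### E.1 Proof of Theorem 4.6, Part 1

A walk of types that meets no cycle has at most $m+1$ edges. Its total lag is thus at most $L=(m+1)W$. Choose an integer $B\ge 2(L+1)/\varepsilon$.

If $T\le B$, the agent stores the whole history. Otherwise, divide time into at most $2T/B$ *epochs* of $B$ steps, the last possibly shorter. Call a reward *late* if it comes after the first $L$ steps of its epoch.

**Case 1: $A$ is not persistent.** Call a variable type *exogenous* if it is not reachable from $A$. The law of the exogenous variables does not depend on the policy.

No walk from $A$ to $R$ meets a cycle. So every ancestor of a late reward is either exogenous or lies in the same epoch as that reward. Let $J$ be the largest conditional expected sum of the late rewards of an epoch, given the history before the epoch.

We claim that $J$ depends only on the exogenous part of this history. Take two histories with the same exogenous part, and a policy for continuing the first. It can be run after the second history as follows. Use the real values of the exogenous variables and of the ancestors of the epoch's late rewards. Simulate all other variables as continuations of the first history, with private coins. The late rewards then have the same law, which proves the claim.

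Thus $\mathbb E J$ does not depend on earlier play, and any policy earns at most $L+\mathbb E J$ in the epoch.

The last $W+1$ frames and the last $W$ actions form a Markovian state, and the mechanisms give an efficient simulator for it. Apply Fact B.3 to the late rewards of each epoch. The resulting agent earns at least $\mathbb EJ-1$ in the epoch and stores $O(b)$ bits. Its total loss is at most $2(L+1)T/B\le\varepsilon T$.

**Case 2: $A$ is persistent.** The parents of a persistent variable are persistent variables or actions. Call a variable *live* if it is not persistent and is an ancestor of a late reward. It then lies in the epoch of that reward. Its parents are persistent variables, actions, or live variables of the same epoch.

Let $\theta$ be the coins of all persistent variables and rewards. Let $\xi_j$ be the coins of the live variables of epoch $j$. The agent draws private coins $\zeta$ for all remaining variables. Write

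$$a_j(\theta,\zeta,\xi_1,\dots,\xi_j)$$

for the actions that $\pi$ takes in epoch $j$ when the model is run with these coins. There are at most $2^B$ possible values.

After each epoch, the agent replaces its live variables by substitutes that explain the same actions. It finds them by rejection sampling from a fixed list, as in channel simulation (Harsha et al., 2010).

At the start of epoch $j$, the agent has substitute coins $\tilde\xi_{<j}=(\tilde\xi_1,\dots,\tilde\xi_{j-1})$ with the following invariant. The run of $\pi$ with coins $(\theta,\zeta,\tilde\xi_{<j})$ takes the actions actually played so far. It therefore also produces the persistent variables actually observed.

The agent reconstructs this run from the stored persistent variables and actions, together with $\zeta$ and $\tilde\xi_{<j}$. It continues the run through epoch $j$, using the observed persistent and live variables and simulating the others with $\zeta$. It thus plays

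$$a_j(\theta,\zeta,\tilde\xi_{<j},\xi_j).$$

The persistent variables, the live variables of epoch $j$ and its late rewards are functions of $\theta$, $\xi_j$ and the actions. So they agree in the real and reconstructed runs.

After the epoch, let $\tilde\xi_j$ be the first entry of a private list of independent uniform strings that gives the same value of $a_j$ when used in place of $\xi_j$. The agent can test an entry without knowing $\theta$. It replays $\pi$ along the stored persistent variables and stops at the first action that differs from the stored one. Up to that action, the stored persistent variables are the correct ones for the replay. This choice preserves the invariant.

Suppose first that the lists are infinite, and condition on $(\theta,\zeta,\tilde\xi_{<j})$. Given the actions of epoch $j$, the substitute $\tilde\xi_j$ has the conditional law of $\xi_j$. Averaging over those actions shows that $\tilde\xi_j$ is uniform. It is also independent of the live coins of later epochs. By induction, $(\theta,\zeta,\tilde\xi_{<j},\xi_j)$ is uniform for every $j$. Hence every late reward has the same expectation as under $\pi$.

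Now truncate each list to $M=B2^BT$ entries, and let the agent play $0$ after a failed search. Let $p_a$ be the conditional probability of the action sequence $a$ in an epoch. The search in that epoch fails with probability

$$\sum_ap_a(1-p_a)^M\le 2^B/M.$$

So some search fails with probability at most $1/B$. The total loss is at most $2LT/B+T/B\le\varepsilon T$.

Finally, fix $\zeta$ and the lists to their best values. The substitutes can be recomputed at each step by a circuit of polynomial size, so they need not be stored. The memory holds the persistent variables, the actions and the live variables of the current epoch. This is at most $\rho tb+t+mBb\le\rho t(b+1)+mBb$ bits. ∎

### E.2 Proof of Theorem 4.6, Part 2

Every cycle of types has positive total lag. Let $P$ be a common multiple of the lags of the simple cycles. For each persistent type $X$, including $A$, let $a_X$ be the lag of a walk from $X$ to $R$ that meets a cycle. Let $a=\max_Xa_X$.

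Define the *class* of the node $X_s$ to be $s+a_X \bmod P$. By repeating the cycle, we see that $X_s$ is an ancestor of $R_u$ whenever $u\ge s+a$ and $u \bmod P$ equals the class of $X_s$.

Let $\ell$ be the least power of four above $(n\lambda)^4$. Set $d=\ell^2$, $t=P\ell^{3/2}$ and $T=3t$. The model is as follows.

- **Data.** Every persistent variable at a time $s\le t$ draws $d$ uniform bits of data and a digest. Group the data by type and class. This gives $\rho P$ groups of $\ell^{5/2}$ blocks each.
- **Challenges.** For each group, exactly one variable of its type and class has a time in $(t,t+P]$. This variable draws $n$ independent uniform indices of blocks in the group.
- **Logs.** Every variable carries a log of the digests, challenges and actions held by itself and its ancestors. It computes the log from its own fields, its parents' logs and its action parents.
- **Rewards.** For $u>2t+a$, let $e=u\bmod P$. Read the actions of class $e$ at times in $(t+P,2t]$ as a bit string. The reward $R_u$ equals $1$ if this string begins with accepted openings for all the challenges of class $e$, and $0$ otherwise. All earlier rewards are $0$.

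Every digest, challenge and action that $R_u$ needs belongs to one of its ancestors, so it is available from the parents of $R_u$.

A log has $O(\lambda\ell^{3/2})=o(d)$ bits, so $b=(1+o(1))d$. Each class has $\ell^{3/2}-1$ answer bits. Its openings need only $\rho n\ell(1+\lambda)=o(\ell^{3/2})$ bits. For large $n$, an efficient policy that reads the history can therefore earn every available reward.

Now fix an efficient recurrent agent with $|\mu_t|\le(\rho-\varepsilon)tb$. Let $Y$ consist of $\mu_t$, all digests and the actions $A_1,\dots,A_t$. Let $\Omega$ consist of the coins after time $t$, which are independent of the data and $Y$ jointly. No mechanism reads the data of another node, so the rest of the episode is a function of $(Y,\Omega)$.

The data has $\Delta=\rho td$ bits, and for large $n$,

$$|Y|\le(\rho-\varepsilon)tb+O(\lambda t)\le\Big(1-\frac{\varepsilon}{2\rho}\Big)\Delta.$$

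By Lemma B.5, the agent reproduces all challenged blocks with negligible probability. By Lemma B.4 and a union bound over the polynomially many digests, it produces an accepted false opening with negligible probability.

So, except with negligible probability, the answer of some class is rejected. The agent then loses at least $(t-a)/P-1$ rewards. This proves the claim with $\gamma=1/(3P)$. ∎
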